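# Accuracy-Optimal Stopping Revises Yes/No LLM Labels Only Logarithmically Often

Claude

*Autonomous unpublished manuscript*

## Abstract

As repeated language model calls become cheaper, an accuracy-optimal stopping rule revises some of its labels, and the reported treatment effect moves. We ask how far it can move in total. Suppose that on every record a correct answer is more likely than a wrong one by a margin $\eta$. For yes/no answers, we prove that the expected number of revisions per record, and hence the total variation of the effect over all prices, is $O(\log(1/\eta))$. The bound holds for every population and every call cap, whether or not the rule observes treatment. It depends on optimal stopping: raising a fixed number of calls can produce variation of order $1/\eta$. It also depends on the answer format. If the model may abstain or hedge, the worst-case variation under optimal stopping is $\Theta(1/\eta)$ at the same margin. We attain both rates with populations whose first call gives the correct effect and whose later estimates swing by nearly one half on either side of it, even when both arms share a stopping rule.

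## 1 Introduction

Suppose the outcomes of a randomized study are texts, and a provider labels each text by querying a language model until further calls are no longer worth their price. The study is rerun whenever the price falls. Nothing else changes, and accuracy never decreases. How much can the reported effect change over the whole sequence of reruns?

Anonymous (2026) introduced this model and showed that the effect can change sign any prescribed number of times. The cycles in that construction shrink geometrically. By the bound in its Appendix O, their combined length is less than one, however many there are. A count of sign changes therefore says little about the amount of movement. We study the total variation of the effect along the price path and determine its worst-case order.

One might expect the order to depend only on the margin $\eta$ by which answers beat chance. The margin does give a universal bound of order $1/\eta$. That bound is attained when the model can abstain, or can say "probably yes" and "probably no" as well as "yes" and "no". If the word "probably" is deleted from its answers, however, every record keeps its margin and the bound falls to order $\log(1/\eta)$.

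The reason is diminishing returns. With yes/no answers, the evidence available from any sequential procedure grows at most like the square root of its cost, and a majority vote obtains a constant fraction of it. An optimizer that releases a nearly tied label has declined every such vote. Little evidence can then be available at half the price either. A revision uses a constant fraction of what is available, so on average each halving of the price supports only a bounded number of revisions. An annotator that usually abstains behaves differently. Its evidence arrives at a nearly constant rate, so a tiny discount buys one more call, and that call can tip a near tie.

Section 2 states the two rates. Section 3 establishes diminishing returns at released histories. Section 4 converts this property into a bound on revisions, with exponential tails. Section 5 gives the matching populations. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

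## 2 The price path and its length

We use the sampling model of Anonymous (2026) and also allow abstention. A raw state $Z$ determines a truth $X\in\{0,1\}$, a randomized treatment $D$ with $\Pr(D=1)=1/2$, observed covariates $W$, and a response vector $Q(Z)$ on a finite alphabet. Given $Z$, the answers $R_1,R_2,\ldots$ are independent with law $Q(Z)$. The covariates may include $D$ or omit it.

Each answer $r$ has a vote $v(r)\in\{-1,0,1\}$, where zero means abstention. Put $Y=2X-1$ and $x(Z)=\sum_r v(r)Q_r(Z)$. The population has *margin* $\eta\in(0,1]$ if
$$Yx(Z)\ge\eta\quad\text{almost surely}.\tag{1}$$
Without abstention, this says that every record is answered correctly with probability at least $(1+\eta)/2$. A *yes/no population* has exactly two answers, with votes $\pm1$.

Let $\mathcal F_t=\sigma(W,U,R_1,\ldots,R_t)$, where $U$ is independent randomness, and let $M_t=\mathbb E[Y\mid\mathcal F_t]$. The label $G_t$ is one if $M_t>0$ and zero if $M_t<0$. Ties follow any adapted convention that does not depend on the price. In our constructions, a tie at the first call is broken by a fair coin. Write $e_1=\Pr(G_1\ne X)\le1/2$.

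Fix a cap $T\in\{1,2,\ldots,\infty\}$. A policy is a stopping time $1\le\tau\le T$ with finite mean. It is *optimal at price* $c>0$ if it maximizes
$$J_c(\tau)=\Pr(G_\tau=X)-c\,\mathbb E(\tau-1)=\tfrac12+\tfrac12\mathbb E\big[|M_\tau|-2c(\tau-1)\big].$$
Optimal policies exist because the reward is bounded and $c>0$ (Chow et al., 1971, Chapter 4). The true and released effects are
$$\delta=\mathbb E[2(2D-1)X],\qquad \Delta_\tau=\mathbb E[2(2D-1)G_\tau].$$

**Length and revisions.** Take prices $c_0>\cdots>c_n>0$ and any policy $\tau_j$ optimal at each $c_j$. Running these policies on the same answers, define
$$N=\sum_{j=1}^n\mathbf 1\{G_{\tau_j}\ne G_{\tau_{j-1}}\},\qquad L=\sup\sum_{j=1}^n|\Delta_{\tau_j}-\Delta_{\tau_{j-1}}|,$$
where the supremum ranges over all such finite sequences. We call $L$ the *length* of the price path. Since $|2(2D-1)|=2$,
$$L\le2\sup\mathbb EN.\tag{2}$$

**Theorem 2.1 (Worst-case length of a price path).** *There is an absolute constant $C$ such that the following statements hold.*

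*(a) Every yes/no population with margin $\eta$ has $L\le Ce_1\log(2/\eta)$, under every cap.*

*(b) Every population with margin $\eta$ has $L\le12e_1/\eta$, under every cap.*

*(c) Let $T=\infty$ and $\eta\downarrow0$. The supremum of $L$ over yes/no populations with margin $\eta$ is $\Theta(\log(1/\eta))$. It is $\Theta(1/\eta)$ for the three answers yes, no and abstain, and also for four answers without abstention.*

Part (a) places no restriction on the number of record types or the distribution of their difficulty. Length also controls the number of reversals large enough to matter.

**Corollary 2.2 (Reversals of a fixed size).** *Fix $0<\delta<1/2$ and $0<\beta<1/2-\delta$, and let $T=\infty$. Consider sequences of optimal effects at decreasing prices in which every effect has magnitude at least $\beta$. Over populations with true effect $\delta$ and margin $\eta$, the largest possible number of sign changes is $\Theta(\log(1/\eta))$ for yes/no answers and $\Theta(1/\eta)$ with abstention. The constants depend only on $\delta$ and $\beta$.*

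## 3 Diminishing returns at a released history

We use one property of yes/no answers: records that are close to chance have nearly the same response vector. Assume that for some $1\le\lambda\le1/\eta$ and some probability vector $Q^\circ$, which may depend on $W$,
$$\sum_r\Big(\sqrt{Q_r(Z)}-\sqrt{Q^\circ_r}\Big)^2\le\lambda\,x(Z)^2\quad\text{almost surely}.\tag{3}$$
Every yes/no population satisfies (3) with $\lambda=1$ and $Q^\circ=(1/2,1/2)$, because $|\sqrt{1+y}-1|\le|y|$ for $y\ge-1$. A rating scale driven by one latent score $\theta$ satisfies it with a fixed $\lambda$ if $\sqrt{Q(\theta)}$ is Lipschitz and $|x(\theta)|$ is at least a constant multiple of $|\theta|$.

**Lemma 3.1 (Voting against sequential sampling).** *Assume (1) and (3). Let $\tau\le\sigma$ be policies, and put $\varphi(s)=\mathbb E[\min\{1,|x(Z)|\sqrt s\}\mid\mathcal F_\tau]$ for $s\ge0$. For every integer $k\ge1$,*
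$$\mathbb E\big[|M_{\tau+k}|\mid\mathcal F_\tau\big]\ge\tfrac12\varphi(k).\tag{4}$$
*Moreover,*
$$\mathbb E\big[|M_\sigma|\mid\mathcal F_\tau\big]-|M_\tau|\le8\sqrt\lambda\;\varphi\big(\mathbb E[\sigma-\tau\mid\mathcal F_\tau]\big).\tag{5}$$

The same function appears in both bounds, whatever the posterior over records. It is nondecreasing and satisfies $\varphi(as)\le\sqrt a\,\varphi(s)$ for $a\ge1$. An optimal release certifies that the votes in (4) are unprofitable. This bounds $\varphi$, and (5) then bounds the gain from any continuation. To state the conclusion, define the clipped price
$$w(c)=\min\big\{1/\lambda,\ \max\{c,\lambda\eta^2\}\big\}.$$

**Proposition 3.2 (The gain from a discount).** *Assume (1) and (3). If $\tau$ is optimal at $c$ and $\sigma$ is optimal at $c'<c$, then $\tau\le\sigma$ almost surely and*
$$\mathbb E\big[|M_\sigma|\mid\mathcal F_\tau\big]-|M_\tau|\le2304\,\lambda\,\frac{w(c)}{w(c')}\,\big(|M_\tau|+c\big).\tag{6}$$

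The useful feature of (6) is its last factor. If a label is released near a tie at a low price, halving that price leaves it near a tie on average.

## 4 Counting revisions as the price falls

**Theorem 4.1 (Logarithmically many revisions).** *Assume (1) and (3), and put $K=10^4\lambda$. For every cap and every finite sequence of optimal policies at decreasing prices,*
$$\mathbb E\,(1+1/K)^{(N-1)_+}\le1+\frac{2e_1}{(\lambda\eta)^5}.\tag{7}$$
*Consequently, for an absolute constant $C'$,*
$$\mathbb EN\le C'e_1\lambda\log\frac2{\lambda\eta}.\tag{8}$$
*If (1) is weakened to $Yx(Z)\ge0$, both bounds remain valid for sequences whose prices are all at least $\eta$.*

The proof tracks the accuracy that later price cuts are expected to buy, weighting each gain by the square of its clipped price. Proposition 3.2 bounds this reserve in terms of $|M_\tau|+c$ at the current release. A revision spends an amount comparable to that bound, since the posterior must cross zero and the calls must pay for themselves. The reserve can therefore be multiplied by $1+1/K$ at each revision before the cap and remain a supermartingale.

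The last assertion applies to a classical problem. Under any prior on a coin's bias, the Bayes sequential test of its sign changes its decision $O(\log(1/c))$ times in expectation as the sampling cost falls to $c$.

The exponential moment also covers policies that are optimal for one population and applied to another.

**Corollary 4.2 (Policies used on another population).** *Let the policies and decoder in Theorem 4.1 be those for a law $P$ of $Z$. If they are run on a law $P'\ll P$ with the same response kernel, then*
$$\mathbb E_{P'}N\le1+(K+1)\Big\{\mathrm{KL}(P'\,\|\,P)+\log\big(1+(\lambda\eta)^{-5}\big)\Big\}.$$

For yes/no answers, any subgroup of mass $p$ therefore averages $O(\log(2/(p\eta)))$ revisions per record, even if the provider cannot observe membership.

Nondecreasing accuracy alone does not give a logarithmic bound.

**Proposition 4.3 (Fixed numbers of calls).** *For every $0<\eta<1$, some yes/no population with margin $\eta$ satisfies*
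$$\sum_{t\ge1}|\Delta_{t+1}-\Delta_t|\ge\tfrac12(1/\eta-1),$$
*where $\Delta_t$ is the effect released after exactly $t$ calls.*

## 5 Two populations that attain the rates

**Theorem 5.1 (Swings of nearly one half).** *Fix $|\delta|<1/2$ and $0<\varepsilon<1/2-|\delta|$. For all sufficiently small $\eta$, there are a population with finitely many types, margin $\eta$ and true effect $\delta=\Delta_1$, and prices $c_2>\cdots>c_n$, such that every policy $\tau_j$ optimal at $c_j$ satisfies*
$$(-1)^j(\Delta_{\tau_j}-\delta)\ge\tfrac12-\varepsilon,\qquad2\le j\le n.\tag{9}$$
*One may take:*

*(a) yes/no answers and $n=\lfloor C_\varepsilon^{-1}\log(1/\eta)\rfloor$, where $C_\varepsilon$ depends only on $\varepsilon$;*

*(b) the answers yes, no and abstain, or four answers without abstention, and $n=\lfloor\varepsilon/(2\eta)\rfloor$.*

*Accuracy strictly increases along the sequence. The same population and prices work for $W=D$ and for constant $W$, and for $T=\infty$ and every sufficiently large finite cap.*

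In (a), most treated records are almost fair coins. They are mixed with rare types whose masses and mean votes decrease geometrically and whose truths alternate. At each selected price, the optimizer screens out the easier types. It gives nearly all remaining records the label of the most common rare type it has not screened out. Each swing requires a constant factor in price and in margin.

In (b), a treated record reveals its truth with probability between $\eta$ and $2\eta$ per call and otherwise abstains. Each abstention makes a useful answer slightly less likely, so the optimal deadline increases one call at a time. A small dependence between the truth and the response rate makes the label of an unresolved record alternate with that deadline. All the swings occur while the price falls by less than a factor of two. This population satisfies (3) with $\lambda=2/\eta$ and has margin at least $1/\lambda$, so the factor $\lambda$ in (8) cannot be replaced by $o(\lambda)$.

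**Scope.** These are worst-case growth rates under independent calls and exact posteriors. The constants are not optimized, and the proved bound in Theorem 2.1(a) improves on (b) only at very small margins. The constructions use near ties. Some such feature is necessary: by (12) below, the average of $|M_{\tau_j}|$ over revisions is at most $e_1/\mathbb EN$. We do not determine the rate for three answers when the middle one must count as yes or as no. It lies between the two rates above. We also show that (8) is sharp only at the two ends of the range of $\lambda$.

## A Related work

The closest work is Anonymous (2026), which supplies the model, the price objective and the reversal phenomenon. Its first revision representation describes the effects that a single policy can reach. Our bounds concern the movement accumulated by a sequence of optimal policies, for which later revisions matter. Theorem 5.1 also strengthens its cycle construction by keeping the size of the swings fixed as their number grows. Theorem 2.1 shows how fast the margin must shrink in exchange.

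Bayes sequential tests go back to Wald and to Arrow et al. (1949). Sobel (1953) and Ekström & Wang (2022) describe their boundaries for composite hypotheses at a fixed cost. The nesting of optimal stopping times across prices is standard and underlies the prevailing charge argument of Weber (1992). Lee & Valiant (2021) study prevalence estimation for coins with a margin. We know of no earlier logarithmic bound, uniform over priors, on changes in the terminal decision as the cost varies.

The inequalities of Doob (1953) and Dubins (1962) bound posterior oscillations of a given amplitude, and Leike & Hutter (2014) construct martingales that nearly attain them. Theorem 2.1(b) is an argument of this kind, based on a discrete form of Tanaka's formula. The logarithmic bound needs the additional restriction in Proposition 3.2. Square root relations between advantage and cost are familiar in query complexity (Ben-David & Blais, 2020). Lemma B.2 is a discrete version of the Hellinger process bounds in Jacod & Shiryaev (2003, Chapter V), and Lemma B.3 is a standard estimate for majority votes. We include their short proofs.

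For fixed numbers of calls, Chen et al. (2024), Liu (2026) and the preprint arXiv:2612.46804 study nonmonotone voting accuracy. The last explains changes of direction through groups that take over at different scales, an idea also present in Theorem 5.1(a). Those curves turn because some records favor the wrong answer. Here every record favors the correct one. Theorem 5.1(b) uses the standard device of prescribing finitely many moments of a signed measure.

## B Proofs for diminishing returns

**Lemma B.1 (Optimality and nesting).** *Let $\tau$ be optimal at $c$, and let $\sigma$ be a policy. Then*
$$\mathbb E\big[|M_\sigma|-|M_\tau|\mid\mathcal F_\tau\big]\le2c\,\mathbb E[\sigma-\tau\mid\mathcal F_\tau]\quad\text{if }\sigma\ge\tau,\tag{10}$$
$$\mathbb E\big[|M_\tau|-|M_\sigma|\mid\mathcal F_\sigma\big]\ge2c\,\mathbb E[\tau-\sigma\mid\mathcal F_\sigma]\quad\text{if }\sigma\le\tau.\tag{11}$$
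*If $\tau'$ is optimal at $c'<c$, then $\tau\le\tau'$ almost surely.*

*Proof.* The event on which either inequality fails belongs to $\mathcal F_{\sigma\wedge\tau}$. If it had positive probability, using $\sigma$ there and $\tau$ elsewhere would improve $J_c$.

For nesting, put $g=\mathbb E[(|M_\tau|-|M_{\tau'}|)\mathbf 1\{\tau'<\tau\}]$. Apply (11) to $\tau$ with $\sigma=\tau\wedge\tau'$, and (10) to $\tau'$ with $\sigma=\tau\vee\tau'$. This gives
$$2c\,\mathbb E(\tau-\tau')_+\le g\le2c'\,\mathbb E(\tau-\tau')_+,$$
so $\mathbb E(\tau-\tau')_+=0$. ∎

**Lemma B.2 (Stopped samples).** *Let $Q,Q'$ be probability vectors, and put $h=\|\sqrt Q-\sqrt{Q'}\|_2$. Let $P,P'$ be their product laws, with the same independent randomization. If a stopping time $\nu\ge0$ is finite almost surely under both laws and the event $A$ is determined by time $\nu$, then*
$$|P(A)-P'(A)|\le2h\sqrt{\min\{\mathbb E\nu,\mathbb E'\nu\}}.$$

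*Proof.* Under $P$, put $\xi_t=\sqrt{Q'_{R_t}/Q_{R_t}}$ and $\Pi_t=\xi_1\cdots\xi_t$, with $\Pi_0=1$. Then $\mathbb E\xi_t=1-h^2/2$ and $\mathbb E\xi_t^2\le1$. Let $f(y)=(1-y)_+^2$. For $0\le y\le1$,
$$\mathbb Ef(y\xi_t)\le\mathbb E(1-y\xi_t)^2\le(1-y)^2+yh^2\le f(y)+h^2.$$
For $y>1$, monotonicity gives $\mathbb Ef(y\xi_t)\le\mathbb Ef(\xi_t)\le h^2$. Thus $f(\Pi_t)-h^2t$ is a supermartingale. Optional stopping and boundedness of $f$ give $\mathbb Ef(\Pi_\nu)\le h^2\mathbb E\nu$.

Since $P'(A)\ge\mathbb E[\Pi_\nu^2\mathbf 1_A]$,
$$P(A)-P'(A)\le\mathbb E(1-\Pi_\nu^2)_+\le2\,\mathbb E(1-\Pi_\nu)_+\le2h\sqrt{\mathbb E\nu}.$$
Apply this to the complement of $A$ as well, and then exchange the two laws. ∎

**Lemma B.3 (Majority).** *Let $k\ge1$ and $j=\lfloor(k-1)/2\rfloor$. The majority of $2j+1$ independent signs with mean $y\in[0,1]$ has mean at least $\frac12\min\{1,y\sqrt k\}$.*

*Proof.* Differentiating the binomial tail shows that the mean equals
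$$b_j\int_0^y(1-z^2)^j\,dz,\qquad b_j=(2j+1)\binom{2j}j4^{-j}.$$
We have $b_0=1$ and $b_j/b_{j-1}=(2j+1)/(2j)\ge\sqrt{(j+1)/j}$. Hence $b_j\ge\sqrt{j+1}\ge\sqrt{k/2}$. Also $(1-z^2)^j\ge1-kz^2/2$, so the integral is at least $\frac56\min\{y,k^{-1/2}\}$. Finally, $5/(6\sqrt2)>1/2$. ∎

*Proof of Lemma 3.1.* Condition throughout on $\mathcal F_\tau$. Then $Z$ has its posterior law, and later answers are independent with law $Q(Z)$ given $Z$.

For (4), replace abstentions among the next $k$ votes by independent fair signs. After multiplication by $Y$, each vote has mean $|x(Z)|$ given $Z$. Lemma B.3 gives a guess $\widehat Y$ with $\mathbb E[Y\widehat Y]\ge\varphi(k)/2$. The Bayes label does at least as well.

For (5), let $\gamma(z)$ be the probability that $G_\sigma=1$ given $Z=z$, and let $t(z)$ be the corresponding mean of $\sigma-\tau$. Let $Z'$ be an independent copy of $Z$. Then
$$\begin{aligned}\mathbb E|M_\sigma|&=\mathbb E[Y(2\gamma(Z)-1)]\\&=M_\tau\,\mathbb E[2\gamma(Z')-1]+2\,\mathbb E[Y(\gamma(Z)-\gamma(Z'))]\\&\le|M_\tau|+2\,\mathbb E|\gamma(Z)-\gamma(Z')|.\end{aligned}$$
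By (3) and the triangle inequality, $\|\sqrt{Q(Z)}-\sqrt{Q(Z')}\|_2\le\sqrt\lambda\,(|x(Z)|+|x(Z')|)$. Lemma B.2 and the trivial bound of one give
$$|\gamma(Z)-\gamma(Z')|\le2\sqrt\lambda\Big(\min\{1,|x(Z)|\sqrt{t(Z')}\}+\min\{1,|x(Z')|\sqrt{t(Z)}\}\Big).$$
By independence and concavity in $t$, each minimum has expectation at most $\varphi(\mathbb E\,t(Z))$. This proves (5). ∎

*Proof of Proposition 3.2.* Nesting follows from Lemma B.1. Condition on $\mathcal F_\tau$, and write
$$m=|M_\tau|,\qquad u=m+c,\qquad s=\mathbb E(\sigma-\tau),\qquad g=\mathbb E|M_\sigma|-m\le1.$$
If $c\ge1/\lambda$, then $g\le\lambda u$, which suffices. Assume $c<1/\lambda$, so that $w(c)\ge c$.

Put $k_0=\lfloor m/c\rfloor+1$, which satisfies $u/2\le ck_0\le u$. By (4) and (10), every integer $0\le k\le\min\{k_0,T-\tau\}$ satisfies
$$\varphi(k)\le2m+4ck\le6u.$$
There are three cases.

*Case 1: $T-\tau<k_0$.* Here $s\le T-\tau$, so $\varphi(s)\le6u$. Then (5) gives $g\le48\sqrt\lambda\,u$.

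*Case 2: $T-\tau\ge k_0$ and $c'\ge\lambda\eta^2$.* By (5) and the scaling of $\varphi$,
$$g\le48\sqrt\lambda\,u\max\{1,\sqrt{s/k_0}\}.$$
Applying (11) to the optimal policy $\sigma$ gives $2c's\le g$. Hence $s/k_0\le2cs/u\le cg/(c'u)$. Substituting and solving for $g$ gives $g\le48^2\lambda u\,c/c'$. This proves (6), because $w(c')=c'$ and $w(c)\ge c$.

*Case 3: $T-\tau\ge k_0$ and $c'<\lambda\eta^2$.* The margin gives $\min\{1,\eta\sqrt{k_0}\}\le\varphi(k_0)\le6u$. Since $k_0\ge u/(2c)$, either $1\le6u$ or $1\le72cu/\eta^2$. Here $w(c')=\lambda\eta^2$, so in both alternatives
$$g\le1\le72\lambda u\,w(c)/w(c').\qquad∎$$

## C Proofs for the revision bounds

By prepending a price larger than one, we may assume $\tau_0=1$. This cannot decrease $N$. The policies are nested, so $\mathcal G_j=\mathcal F_{\tau_j}$ is a filtration. Write
$$m_j=|M_{\tau_j}|,\qquad u_j=m_j+c_j,\qquad \Gamma_j=\mathbb E[m_j-m_{j-1}\mid\mathcal G_{j-1}],$$
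$$I_j=\mathbf 1\{G_{\tau_j}\ne G_{\tau_{j-1}}\},\qquad I'_j=I_j\mathbf 1\{\tau_j<T\},\qquad N'=\sum_jI'_j.$$
At most one revision lands at the cap, so $N'\ge(N-1)_+$.

**The cost of a revision.** The Bayes label satisfies
$$m_j-(2G_{\tau_{j-1}}-1)M_{\tau_j}=2m_jI_j.$$
Optional sampling of the bounded martingale $M$ therefore gives
$$\Gamma_j=2\,\mathbb E[m_jI_j\mid\mathcal G_{j-1}],\qquad\sum_j\mathbb E\Gamma_j\le1-\mathbb Em_0=2e_1.\tag{12}$$
A revision requires at least one call, so (11) gives $\Gamma_j\ge2c_j\,\mathbb E[I_j\mid\mathcal G_{j-1}]$. Averaging this with the identity in (12),
$$\Gamma_j\ge\mathbb E[u_jI_j\mid\mathcal G_{j-1}].\tag{13}$$

Guessing according to one further vote shows that $\mathbb E[|M_{\tau_j+1}|\mid\mathcal G_j]\ge\eta$. Before the cap, (10) then gives $m_j+2c_j\ge\eta$. Thus
$$u_j\ge\eta/2\quad\text{on }\{\tau_j<T\}.\tag{14}$$
Finally, if the first revision occurs at index $j$, then $\Pr(G_1\ne X\mid\mathcal G_j)\ge1/2$. Summing over these disjoint events gives
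$$\Pr(N\ge1)\le2e_1.\tag{15}$$

*Proof of Theorem 4.1.* Put $w_j=w(c_j)$ and define the reserve
$$\Phi_j=\lambda^3\eta^5+\sum_{i=j+1}^nw_i^2\,\mathbb E[\Gamma_i\mid\mathcal G_j].$$
By construction,
$$\mathbb E[\Phi_j\mid\mathcal G_{j-1}]=\Phi_{j-1}-w_j^2\Gamma_j.\tag{16}$$

To bound $\Phi_j$, group the indices $i>j$ by the integer $\ell\ge0$ for which $2^{-\ell-1}w_j<w_i\le2^{-\ell}w_j$. Let $i_\ell$ be the last index of a nonempty group. All the $\Gamma_i$ are nonnegative, so Proposition 3.2 bounds that group's contribution by
$$4^{-\ell}w_j^2\,\mathbb E[m_{i_\ell}-m_j\mid\mathcal G_j]\le4^{-\ell}w_j^2\cdot2304\lambda\,2^{\ell+1}u_j.$$
These bounds sum to at most $9216\lambda w_j^2u_j$. On $\{\tau_j<T\}$, (14) also gives $\lambda^3\eta^5=\lambda\eta(\lambda\eta^2)^2\le2\lambda u_jw_j^2$. Hence
$$\Phi_j\le Kw_j^2u_j\quad\text{on }\{\tau_j<T\}.\tag{17}$$

Combining (16), (17) and (13),
$$\mathbb E\big[\Phi_j(1+I'_j/K)\mid\mathcal G_{j-1}\big]\le\Phi_{j-1}-w_j^2\Gamma_j+w_j^2\,\mathbb E[u_jI_j\mid\mathcal G_{j-1}]\le\Phi_{j-1}.$$
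Therefore $\Phi_j(1+1/K)^{I'_1+\cdots+I'_j}$ is a supermartingale. We have $\Phi_n=\lambda^3\eta^5$, while (12) and $w_i\le1/\lambda$ give $\mathbb E\Phi_0\le\lambda^3\eta^5+2e_1/\lambda^2$. Dividing by $\Phi_n$ proves (7).

For (8), put $p=\Pr(N\ge1)$ and $S=(\lambda\eta)^{-5}$. We may assume $p>0$. Conditional on $\{N\ge1\}$, the exponential moment in (7) is at most $1+2e_1S/p$. Jensen's inequality and $\log(1+1/K)\ge1/(K+1)$ give
$$\mathbb EN\le p+(K+1)\,p\log(1+2e_1S/p).$$
The right side increases with $p$. By (15), it is at most $2e_1\{1+(K+1)\log(1+S)\}$, which proves (8).

Beyond $Yx(Z)\ge0$, the margin was used only in (14) and in Case 3 of Proposition 3.2. If all prices are at least $\eta$, then (14) is automatic, and Case 3 does not occur because $\lambda\eta^2\le\eta$. This proves the last assertion. ∎

*Proof of Theorem 2.1(a) and (b).* Part (a) follows from (2) and (8) with $\lambda=1$. The inequalities (12)–(15) do not use (3). They give $\mathbb EN'\le4e_1/\eta$ and $\mathbb EN\le\mathbb EN'+2e_1\le6e_1/\eta$. Together with (2), this proves (b). ∎

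*Proof of Corollary 4.2.* The joint law of the record, randomization and answers has density $f=(dP'/dP)(Z)$. Put $H=(1+1/K)^{(N-1)_+}$. Jensen's inequality gives the usual entropy bound
$$\mathbb E_{P'}\log H\le\mathbb E_{P'}\log f+\log\mathbb E_PH.$$
Now apply (7), $2e_1\le1$ and $\log(1+1/K)\ge1/(K+1)$. ∎

*Proof of Proposition 4.3.* Let $W=D$, and let control records always answer correctly. Give treated records $x=\pm\eta$, with prior odds of $X=1$ strictly between $1$ and $(1+\eta)/(1-\eta)$. Their label is the majority vote, with tied votes giving label one.

From call $2k-1$ to call $2k$, the label changes exactly when the vote total moves from $-1$ to $0$. By exchangeability, this has half the probability of a tie at call $2k$. Hence
$$\Delta_{2k}-\Delta_{2k-1}=\frac12\binom{2k}k\Big(\frac{1-\eta^2}4\Big)^k.$$
Sum over $k\ge1$ using $\sum_{k\ge0}\binom{2k}kz^k=(1-4z)^{-1/2}$. ∎

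## D Proofs for the two populations

### D.1 Yes/no answers

*Proof of Theorem 5.1(a).* Identify a yes/no type with its mean vote $x$, so that $Y=\operatorname{sgn}x$. Put
$$\alpha=\frac\varepsilon{30},\qquad B=64\log\frac1\alpha,\qquad\rho=\frac\alpha{18\sqrt B},\qquad n=\Big\lfloor\frac{\log(1/\eta)}{\log(1/(\alpha\rho))}\Big\rfloor.$$
Thus $\eta\le(\alpha\rho)^j$ for every $j\le n$.

**The population.** The treatment law $\mu_1$ has three parts:

- mass $\alpha^i$ at $x_i=(-\rho)^i/2$, for $1\le i\le n$;
- mass $2a$ at $x=1/2$, where $a=\sum_{i=1}^n(-1)^{i+1}\alpha^i(1-|x_i|)\in(0,\alpha]$;
- the remaining mass $b\ge1-4\alpha$, split equally between the *base types* $\pm\eta$.

Its prevalence $\pi_1$ is within $2\alpha$ of $1/2$. The control law $\mu_0$ is supported on $x=\pm1$ and has prevalence $\pi_1-\delta\in(0,1)$. The margin is $\eta$ and the true effect is $\delta$.

Let $\mu=\mu_1$ if $W=D$, and $\mu=\mu_0+\mu_1$ if $W$ is constant. An optimal policy at price $c$, restricted to the treatment arm in the first case, minimizes
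$$\mathcal L(\tau)=\int\big\{\Pr\nolimits_x(G_\tau\ne X)+c\,\mathbb E_x\tau\big\}\,\mu(dx).$$
When $W=D$, all control labels are correct.

**The first call.** The choice of $a$ gives $\int x\,d\mu_d=\int\operatorname{sgn}x\,d\mu_d$ in both arms. After a first vote of $\pm1$, the posterior mean has the sign of $\int x\,d\mu\pm\int|x|\,d\mu$. Both truths have positive mass, so this is the sign of the vote. The mean first label in arm $d$ is therefore $(1+\int x\,d\mu_d)/2$, which equals its prevalence. Thus $\Delta_1=\delta$.

**A comparison rule.** Fix $j\le n$, and put
$$k_j=\lceil B\rho^{-2(j-1)}\rceil\le2B\rho^{-2(j-1)},\qquad c_j=\alpha^{j+1}/k_j.$$
These prices strictly decrease. Consider buying $k_j$ calls in total. Guess the sign of the average vote if its magnitude is at least $\rho^{j-1}/4$, and guess $(-1)^j$ otherwise.

Suppose $|x|\ge\rho^i/2$ with $0\le i<j$. An error requires the average to deviate toward the wrong sign by at least $|x|/2$. By Hoeffding's inequality, its probability is at most
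$$\exp(-k_j\rho^{2i}/32)\le\alpha^{2\rho^{-2(j-1-i)}}\le\alpha^{2(j-i)}.$$
An error on type $x_j$ requires a deviation of at least $\rho^{j-1}/4$ and has probability at most $\alpha^2$. The contributions to the loss at price $c_j$ are bounded as follows.

| Contribution | Upper bound |
|---|---|
| Errors on types with $\lvert x\rvert\ge1/2$ | $2\alpha^{j+1}$ |
| Errors on $x_1,\ldots,x_{j-1}$ | $2\alpha^{j+1}$ |
| Errors on $x_j$ | $\alpha^{j+1}$ |
| Errors on $x_{j+1},\ldots,x_n$, bounded by their mass | $2\alpha^{j+1}$ |
| Errors on the base types, since the guess is nondecreasing in the average | $b/2$ |
| Calls | $2\alpha^{j+1}$ |

Bayes decoding can only reduce the total. For $T\ge k_n$, every optimum $\tau$ at $c_j$ therefore has
$$\mathcal L(\tau)\le b/2+9\alpha^{j+1}.\tag{18}$$

**The labels of an optimum.** Let $\bar t=(\mathbb E_\eta\tau+\mathbb E_{-\eta}\tau)/2$. For types $x,x'$, the distance $h$ in Lemma B.2 is at most $|x|+|x'|$. The average error on the base types is thus at least
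$$\frac12-2\eta\sqrt{\bar t}\ \ge\ \frac12-\frac{c_j\bar t}2-\frac{2\eta^2}{c_j}.$$
Moreover, $2\eta^2/c_j\le4B\rho^2\alpha^{j-1}\le\alpha^{j+1}$. Including their calls, the base types contribute at least $b/2+bc_j\bar t/2-\alpha^{j+1}$ to the loss. By (18),
$$\int_{|x|\ne\eta}\Pr\nolimits_x(G_\tau\ne X)\,\mu(dx)+\frac{bc_j\bar t}2\le10\alpha^{j+1}.$$
It follows that type $x_j$ has error at most $10\alpha$, that the control arm has error at most $10\alpha$, and that $\bar t\le40k_j$.

Now apply Lemma B.2 to $x_j$ and each base type. Their probabilities of receiving label one differ, on average over the two base types, by at most
$$2(\eta+|x_j|)\sqrt{\bar t}\le2\rho^j\sqrt{40k_j}\le2\rho\sqrt{80B}\le\alpha.$$
A treated record therefore receives the label with sign $(-1)^j$ with probability at least $b(1-11\alpha)\ge1-15\alpha$. Allowing $2\alpha$ for $|\pi_1-1/2|$ and $10\alpha$ for control errors,
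$$(-1)^j(\Delta_\tau-\delta)\ge\tfrac12-27\alpha\ge\tfrac12-\varepsilon.$$

Successive optima are nested and have different effects, so the later one buys more calls with positive probability. By (11), accuracy strictly increases. ∎

### D.2 Abstaining and hedged answers

*Proof of Theorem 5.1(b).* Let $n=\lfloor\varepsilon/(2\eta)\rfloor\ge2$. A record with rate $r$ answers correctly with probability $r$ and otherwise abstains. Control records have rate one and prevalence $1/2-\delta$. For a treated record, draw $r$ uniformly from $n+1$ distinct points in $[\eta,2\eta]$.

For a function $f$ on those points, write
$$a_t=\mathbb E(1-r)^t,\qquad b_t=\mathbb E[f(r)(1-r)^t].$$
The Vandermonde matrix is invertible, so we may choose $f$ with
$$b_0=b_1=0,\qquad b_t=(-1)^t\quad(2\le t\le n).$$
In the treatment arm, set $\Pr(X=1\mid r)=(1+\kappa f(r))/2$, where $\kappa>0$ is chosen below. Since $b_0=0$, the true effect is $\delta$.

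A yes or no reveals the truth, so every optimum stops upon receiving one. Only treated records abstain, so observing $D$ makes no difference. After $t$ abstentions, $M_t=\kappa b_t/a_t$. A first abstention is therefore a tie, and breaking it by a fair coin gives $\Delta_1=\delta$.

It remains to choose a possibly random deadline for a run of abstentions. At deadline $t$, the treatment arm's error plus its cost of additional calls is
$$\ell_\kappa(t)=\tfrac12(a_t-\kappa|b_t|)+c\sum_{i=1}^{t-1}a_i.$$
This includes $t=\infty$, with $a_\infty=b_\infty=0$.

Put $h_t=1-a_{t+1}/a_t$. The strict Cauchy–Schwarz inequality $a_t^2<a_{t-1}a_{t+1}$ shows that $h_t$ strictly decreases. Also,
$$\ell_0(t+1)-\ell_0(t)=a_t(c-h_t/2).$$
Choose $c_j\in(h_j/2,h_{j-1}/2)$ for $2\le j\le n$. At price $c_j$, the function $\ell_0$ strictly decreases up to $j$ and strictly increases afterward. Deadline $j$ therefore beats all other deadlines by a positive gap. Let $g$ be the smallest of these finitely many gaps, and choose $0<\kappa\le\varepsilon$ with $\kappa\max|f|<\min\{1,g\}$.

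The prescribed probabilities are then valid, and $|\ell_\kappa(t)-\ell_0(t)|<g/2$ for every $t$. Thus $j$ remains the unique optimal deadline at $c_j$ whenever $T\ge n$. All unresolved records receive the label with sign $(-1)^j$, and they account for every error. Since $a_j\ge1-2\eta j\ge1-\varepsilon$,
$$(-1)^j(\Delta_{\tau_j}-\delta)=\tfrac12(a_j-\kappa)\ge\tfrac12-\varepsilon.$$
Accuracy strictly increases because $a_j$ strictly decreases.

For four answers without abstention, replace each abstention by "probably yes" or "probably no", chosen by an independent fair coin and given vote $+1$ or $-1$. Every record is then answered correctly with probability $(1+r)/2\ge(1+\eta)/2$. The coins act only as auxiliary randomization, so the argument is unchanged. ∎

*Proof of Theorem 2.1(c) and Corollary 2.2.* Inequality (9) gives $L\ge(n-2)(1-2\varepsilon)$. With $\delta=0$ and $\varepsilon=1/4$, this matches the upper bounds in Theorem 2.1(a) and (b).

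For the corollary, each sign change contributes at least $2\beta$ to $L$, which gives the upper bounds. For the lower bounds, apply Theorem 5.1 with $\varepsilon=1/2-\delta-\beta$. The effects are then at most $-\beta$ at odd indices and at least $\beta$ at even indices. ∎
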